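# Simulate, mix, identify: Finite-dimensional mechanisms determine the causal graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery foundation models learn to predict graphs from simulated data. However, existing guarantees that this task is well posed require special functional forms, such as additive noise, and mixing several forms can create new ambiguities. We show that no functional form is needed. Suppose that each mechanism has finitely many parameters of its own, that the units of the variables are free, and that shifting a cause changes the law of its effect. Under regularity conditions, one observational distribution then determines the DAG almost surely, against every smooth finite-dimensional competitor, unless some edge is linear Gaussian and has a Gaussian parent. For two variables, this exception is exact. Consequently, one model can be trained consistently on any countable mixture of such simulators, even from standardized summary statistics of small subsets. The conclusion can fail if any of the three assumptions is removed.

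## 1 Introduction

Supervised causal discovery replaces explicit assumptions by a simulator. One samples a graph, mechanisms and a dataset, and trains a network to recover the graph. Wu et al. (2025) showed that this recipe works across diverse mechanisms, even when the network sees only summary statistics and estimates over subsets of variables. Their theory concerns the capacity of the architecture. They left open what can provably be learned, how to reconcile different identifying assumptions, and which features of a simulator shrink the equivalence class once the data are standardized.

Each of these questions depends on whether the simulated distribution determines the graph. Classical theory settles this one functional form at a time, and requires competing explanations to have the same form. This does not suit a foundation model. Its mechanisms may be neural conditional densities, and every simulator in its training mixture competes with every other.

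In this work, we prove an identifiability theorem that restricts the functional form of neither the true mechanisms nor their competitors. The argument has two parts. If two finite-dimensional simulators can be confused with positive probability, then the same family of distributions splits into freely varying mechanisms in two different orders. We then show that such a double splitting is rigid: when units are free and causes move their effects, it forces a linear Gaussian relation.

Three consequences follow. First, adding simulators to a training mixture never destroys the identifiability of those that meet our assumptions. Second, standardization does not hide the graph. Third, the causal factorization has strictly fewer parameters than any other. Our guarantees are almost sure and asymptotic, and we do not obtain rates.

## 2 Background and related work

### 2.1 Causal structure learning

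**Functional restrictions** identify a DAG beyond its Markov equivalence class. Examples include linear non-Gaussian (Shimizu et al., 2006), additive noise (Hoyer et al., 2008; Peters et al., 2014), post-nonlinear (Zhang & Hyvärinen, 2009), location-scale (Immer et al., 2023) and conditionally parametric models (Bodik & Chavez-Demoulin, 2023). These results concern individual distributions and allow infinite-dimensional classes, so ours does not contain them. They do not address competitors outside the chosen class.

**Independent mechanisms** offer another route. Janzing & Schölkopf (2010) postulate that mechanisms are algorithmically independent, and Janzing et al. (2009) develop this idea for second order exponential models. Marx & Vreeken (2019) assume that the causal direction needs fewer parameters. Guo et al. (2023) exploit independent mechanisms across many environments.

Closest to our approach, Zhang et al. (2015) propose to orient an edge by asking which variable is a *cut*, in the sense of Barndorff-Nielsen (1978) and Engle et al. (1983). They note that both variables might be. Dhir et al. (2024) show that two Bayesian causal models can coincide only if their priors factorize in both directions. We determine when a double cut can occur. Earlier classifications start from a given model: natural exponential families (Bar-Lev et al., 1994), or priors on Gaussian models (Geiger & Heckerman, 2002).

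### 2.2 Foundation models

Supervised causal discovery was developed by Lopez-Paz et al. (2015), Lorch et al. (2022) and Ke et al. (2023), among others. Montagna et al. (2025) study bivariate training mixtures of classical model classes, including an example where two identifiable classes conflict. Chen et al. (2026) prove almost sure identifiability for priors built from four established mechanism classes, under faithfulness and further conditions. Reisach et al. (2021; 2023) exhibit particular statistics through which simulators reveal the causal order. Our result needs neither a list of classes nor a particular statistic.

## 3 Methods

### 3.1 Simulators

All variables are real and observed. We write $\mathrm{pa}(j)$ and $\mathrm{an}(j)$ for the parents and strict ancestors of $j$. A set is *ancestral* if it contains the parents of its members. We write $p_A$ for the marginal density of $X_A$ and $\mathbb E_A$ for conditional expectation given $X_A$.

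**Definition 3.1.** A *simulator* $\mathcal S$ consists of a DAG $G$ on $N$ nodes, mechanisms $k_j(x_j\mid x_{\mathrm{pa}(j)};\theta_j)>0$, and a prior density for $\theta=(\theta_1,\dots,\theta_N)$. Each $\theta_j$ ranges over a connected open subset of a Euclidean space. Each $k_j$ is $C^\infty$ in $(\theta_j,x)$ and, for almost every $\theta$, depends on all its parents.

The *law* of $\mathcal S$ is the distribution of the random density $p_\theta=\prod_jk_j$, in the topology of locally uniform convergence. Its *standardized law* is obtained by rescaling every variable to mean zero and variance one. Two simulators are *separated* if their laws are mutually singular, and they *overlap* otherwise.

Separation means that one infinite observational dataset almost surely reveals which simulator produced it. This is the most that one can ask against arbitrary competitors. Indeed, the reverse model $p_{\theta_1}(y)\,p_{\theta_2}(x\mid y)$, with two copies of $\theta$, contains every distribution of a given simulator of $X\to Y$.

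### 3.2 Assumptions

For a smooth family of positive densities, define the *score space*
$$T_\theta=\operatorname{span}\{1,\ \partial\log p_\theta/\partial\theta^a\ :\ \theta^a\text{ a coordinate of }\theta\}.$$

**Regularity.** A family is *tame* if
$$\int_C\mathbb E_\theta\big[\,|X|^r+|\partial\log p_\theta(X)|^r\,\big]\,d\theta<\infty$$
for every compact $C$, every $r\ge1$, and every derivative $\partial$ of order at least one in $(\theta,x)$. A simulator is *regular* if $p_\theta$ is tame and each $k_j$ is real analytic in $(\theta_j,x)$.

**Units.** Let $\mathcal D_v=\{\partial_{x_v},\,x_v\partial_{x_v}\}$. A family is *unit-free at $\theta$* if $D\log p_\theta\in T_\theta$ for all $v$ and $D\in\mathcal D_v$. It is *unit-free* if this holds at every $\theta$. This is the case whenever small changes of units $x_v\mapsto ax_v+b$ can be absorbed smoothly into the parameters, as in a network with biases.

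A simulator has *free outputs* if $D\log k_v\in T_\theta$ for all $\theta$, $v$ and $D\in\mathcal D_v$. For this, it suffices that each mechanism ends with a free intercept and a free scale.

**Edges.** An edge $i\to j$ is:

- *active* if, for almost every $\theta$, the function $y\mapsto\mathbb E_\theta[\partial_{x_i}k_j(y\mid X_{\mathrm{pa}(j)})]$ is not identically zero. That is, shifting input $i$ changes the law of $X_j$ to first order.
- *linear Gaussian* if, for every $\theta$, the mechanism is $X_j=\alpha X_i+\beta+\sigma\varepsilon$. Here $\varepsilon$ is standard normal, and $\alpha,\beta,\sigma$ may depend on the other parents. Equivalently, all third derivatives of $\log k_j$ in $(x_i,x_j)$ vanish.
- a *Gaussian pair* if it is linear Gaussian and $k_i$ is always a normal density in $x_i$.

A simulator is *admissible* if it is regular and unit-free, all its edges are active, and it has no Gaussian pair.

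### 3.3 Cuts

A set $A$ is a *cut at $\theta$* if all first $\theta$-derivatives of $\log p_{\theta,A}$ lie in $T_\theta$. To first order, one can then vary the marginal of $X_A$ while fixing the conditional of the other variables. Every ancestral set of a simulator is a cut, since $p_A=\prod_{j\in A}k_j$ and the mechanisms share no parameters. Our main technical result describes families that can be cut in two opposite ways.

**Theorem 3.2 (Rigidity).** *Let $p_\theta(x,y)=p_\theta(x)k_\theta(y\mid x)$ be a tame family on $\mathbb R^n\times\mathbb R$. Consider the parameters $\theta$ at which*

1. *both $X$ and $Y$ are cuts,*
2. *the family is unit-free, and*
3. *$\mathbb E_\theta[\partial_{x_i}k_\theta(y\mid X)]\ne0$ for some $i$ and $y$.*

*For almost every such $\theta$, we have $k_\theta(\cdot\mid x)=\mathcal N(\alpha\cdot x+\beta,\sigma^2)$ with $\alpha\neq0$, and $\alpha\cdot X$ is Gaussian.*

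## 4 Results

We state the results here, with proofs in Appendix A and examples in Appendix B.

1. Section 4.1 gives the identifiability theorem.
2. Section 4.2 applies it to pretraining on mixtures.
3. Section 4.3 compares the parameter counts of different orders.
4. Section 4.4 removes assumptions one at a time.

### 4.1 Simulators identify their graphs against any competitor

**Theorem 4.1.** *Let $\mathcal S$ be a regular simulator with all edges active and no Gaussian pair. Let $\mathcal S'$ be any simulator with a different DAG.*

*(a) If $\mathcal S$ is unit-free, then $\mathcal S$ and $\mathcal S'$ are separated.*

*(b) If both have free outputs, then they are separated.*

*(c) If both are regular and unit-free, then their standardized laws are mutually singular.*

In part (a), the competitor need only satisfy Definition 3.1. It may be designed with full knowledge of $\mathcal S$. For two variables, we obtain an exact classification.

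**Corollary 4.2.** *A regular, unit-free simulator of an active edge $X\to Y$ overlaps some simulator of $Y\to X$ if and only if its distributions are bivariate Gaussian.*

Individual edges keep their direction even when the rest of the graph is Gaussian or inactive.

**Theorem 4.3.** *Let $\mathcal S$ be regular and unit-free, and let $i\to j$ be an active edge that is not linear Gaussian. Then $i$ is an ancestor of $j$ in every simulator that overlaps $\mathcal S$.*

The assumptions allow mechanisms that have no additive, post-nonlinear or location-scale structure.

**Proposition 4.4.** *A simulator on any DAG is admissible if each mechanism is one of the following, with all parameters free.*

1. *A finite Gaussian mixture whose logits, means and log-scales are the outputs of a fully connected tanh network with biases, at least one hidden layer, and a linear output layer.*
2. *A polynomial of degree $\ell$ in the parents, plus scaled Gaussian noise ($\ell\ge2$) or scaled logistic noise ($\ell\ge1$).*

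### 4.2 One model can be trained on all of them

A *pretraining mixture* is a countable mixture of simulators on $N$ nodes, with positive weights. It may, for instance, contain every DAG with every architecture in Proposition 4.4. The population minimizer of the cross entropy loss is the posterior under this mixture.

**Corollary 4.5.**

*(a) Let $\mathcal S$ be an admissible component of any pretraining mixture. For prior-almost every $\theta$, the posterior probability of its DAG, given $M$ independent observations from $p_\theta$, tends to one almost surely as $M\to\infty$.*

*(b) Suppose that all components are admissible, with in-degree at most $d$, and let $\epsilon>0$. There are finitely many bounded statistics, each involving at most $d+1$ variables, with the following property. For all large $M$, a fixed function of their averages over the standardized dataset returns the exact DAG with probability at least $1-\epsilon$ under the mixture.*

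In part (b), any universally consistent classifier trained on enough simulated datasets therefore has expected error at most $2\epsilon$. This supports the strategy of Wu et al. (2025), which aggregates statistics of small subsets, although our statistics differ from theirs.

### 4.3 The causal order uses the fewest parameters

For a total order $\prec$, let $d_\prec(\theta)$ be the sum over $j$ of the dimension of the span of the $\theta$-scores of $p_\theta(x_j\mid x_{\prec j})$. This counts the parameters of the factorization along $\prec$, and it is invariant to reparametrization.

**Corollary 4.6.** *For an admissible simulator and almost every $\theta$, the minimizers of $d_\prec(\theta)$ are exactly the topological orders of $G$.*

### 4.4 Ablation studies

**Proposition 4.7.** *In each case below, there are generators of $X\to Y$ and $Y\to X$, with independently drawn mechanisms and no linear Gaussian edge, whose laws are mutually absolutely continuous.*

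1. *Both are regular simulators with active edges, but they are not unit-free.*
2. *Both are regular, unit-free simulators, but their edges are not active.*
3. *Both have analytic densities and active edges and are closed under small changes of units, but they are infinite-dimensional.*

## 5 Discussion

Identifiability is usually attributed to the shape of the mechanisms. We have shown that, for simulated data, finite dimension already suffices under broad conditions. This gives foundation models a well-defined target. It also calls for care with benchmarks. An admissible simulator reveals its graph however flexible its mechanisms are, so success on it is no evidence that real data are identifiable. Appendix B.2 gives an infinite-dimensional generator whose direction cannot be recovered with certainty.

There are several limitations. Regularity excludes ReLU networks and uniform or Laplace noise. In particular, the generator of Wu et al. (2025), which has uniform roots and bias-free networks, is not covered as written. We also exclude latent confounders and parameters shared between mechanisms. Finally, our sample sizes depend on the mixture and are not explicit. Finding rates, and classifying double cuts without any assumption on units, remain open.

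## A Proofs

The proofs have two main parts.

1. We show that two opposite cuts force Gaussianity (A.3).
2. We show that overlapping simulators share their cuts (A.4), and reduce general graphs to two blocks (A.5).

We begin with a toy example and two preliminary lemmas.

### A.1 Toy example: A quadratic mechanism

Let $X$ be Gaussian and $Y=a+bX+cX^2+\sigma\varepsilon$, with all parameters free. With $r=y-a-bx-cx^2$, the score space is spanned by $1,x,x^2,r,xr,x^2r,r^2$. When $c\ne0$, its only functions of $y$ alone are affine.

If $Y$ were a cut, then both $\partial_y\log p_Y$ and $y\,\partial_y\log p_Y$ would be affine. The first would then be constant, which is impossible. In the linear Gaussian model, the score space consists of all quadratics, and both variables are cuts. The task below is to reason in this way without a formula for the scores.

### A.2 Tame families

For a tame family, let $\mathcal R$ be the set of smooth functions $h(\theta,x)$ such that $h$ and all its derivatives have moments of every order, locally integrably in $\theta$. It is an algebra, closed under differentiation.

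**Lemma A.1.** *For $h\in\mathcal R$, the integral $\int hp\,dx_{A^c}$ is smooth in $(\theta,x_A)$ and may be differentiated under the integral sign. Moreover, $\mathbb E_Ah\in\mathcal R$. Marginal families are tame, as are conditional families given any fixed value $X_A=s$.*

*Proof.* Every derivative $F$ of $hp$ has the form $h'p$ with $h'\in\mathcal R$. On a cube $C$ in $(\theta,x_A)$, the Sobolev inequality gives
$$\sup_C|F|\le c\sum_{|\nu|\le\dim C}\int_C|\partial^\nu F|.$$
The right side is integrable in $x_{A^c}$, so dominated convergence gives the first claim. For a first derivative $\partial$ in $\theta$ or $x_A$, we obtain
$$\partial\log p_A=\mathbb E_A\,\partial\log p,\qquad \partial\,\mathbb E_Ah=\mathbb E_A\,\partial h+\operatorname{Cov}(h,\partial\log p\mid X_A).\tag{1}$$
By induction and the inequalities of Jensen and Hölder, $\mathbb E_Ah\in\mathcal R$, and marginals are tame. The even conditional moments $\mathbb E_Ah^{2r}$ are continuous in $\theta$ for each $s$, so conditionals are tame. ∎

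By (1), a set $A$ is a cut of a tame family at $\theta$ if and only if $\mathbb E_AT_\theta\subseteq T_\theta$.

**Lemma A.2.** *In a tame family, the intersection of two cuts at $\theta$ is a cut at $\theta$.*

*Proof.* By von Neumann's alternating projection theorem, $(\mathbb E_A\mathbb E_B)^r$ converges strongly in $L^2(p_\theta)$ to the projection onto the intersection of the two ranges. Since $p_\theta>0$, Fubini's theorem identifies this projection as $\mathbb E_{A\cap B}$. The space $T_\theta$ is finite-dimensional, hence closed, and every iterate preserves it. ∎

### A.3 Two cuts force Gaussianity

We prove Theorem 3.2. Suppose that the parameters satisfying the hypotheses but not the conclusion have positive measure. Let $E$ consist of those that are Lebesgue density points of this set. We will show that the conclusion holds at some point of $E$, which is a contradiction.

Write $h\doteq h'$ if two smooth functions agree whenever $\theta\in E$. A smooth function that vanishes on $E$ has zero gradient at every density point of $E$. Hence we may differentiate $\doteq$ along any smooth vector field on the parameter space, any number of times. This remains true when we *shrink* $E$ to a nonempty relatively open subset.

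Put
$$K=\mathbb E[\,\cdot\mid X],\qquad L=\mathbb E[\,\cdot\mid Y],\qquad U_\theta=KT_\theta,\qquad V_\theta=LT_\theta.$$
Thus $U$ and $V$ are the score spaces of $p_X$ and $p_Y$. On $E$, both lie in $T$, so $KV\subseteq U$ and $LU\subseteq V$.

A *section* of $T$ is an $h\in\mathcal R$ with $h(\theta,\cdot)\in T_\theta$ for $\theta\in E$. Sections of $U$ and $V$ are defined likewise, as functions of $(\theta,x)$ and $(\theta,y)$.

At a point of $E$ where $\dim T_\theta$ is largest, choose a basis consisting of $1$ and coordinate scores. It remains a basis at nearby points of $E$. After shrinking $E$ and the parameter space, we can invert its smooth Gram matrix. Every section of $T$ is therefore $\doteq c(\theta)+\xi\log p$ for a smooth function $c$ and a smooth vector field $\xi$, with $c\doteq0$ if the section has mean zero. Shrinking twice more gives the same for $U$ with $p_X$ and for $V$ with $p_Y$.

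**Step 1: Moving one marginal preserves the score space of the other.**

**Lemma A.3.** *If $\xi\log p_Y\doteq Lu$ for a section $u$ of $U$, then $\xi$ maps sections of $V$ to sections of $V$. The same holds with $X$ and $Y$ exchanged.*

*Proof.* First suppose that $\xi\log p_Y\doteq0$. For $v\doteq c+\eta\log p_Y$, we have $\xi v\doteq\xi c+[\xi,\eta]\log p_Y$, which is a section of $V$.

In general, $u$ has mean zero on $E$, so $u\doteq\xi_0\log p$ for some $\xi_0$. The first case applies to $\xi-\xi_0$, and it remains to treat $\xi_0$. It suffices to consider a mean-zero section $v$ of $V$. Since $V\subseteq T$, we can write $v\doteq\eta\log p$. Then
$$\xi_0v-\eta u\doteq[\xi_0,\eta]\log p .$$
Fix $\theta\in E$, and put $g=\xi_0v$ and $f=\eta u$. Then $g$ depends only on $y$, $f$ depends only on $x$, and $g-f\in T$. Applying $K$ and $L$ gives $Kg-f\in U$ and $g-Lf\in V$. Consequently,
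$$g-LKg=(g-Lf)-L(Kg-f)\in V.$$

If a square-integrable function $h(y)$ satisfies $LKh=h$, then $\|Kh\|=\|h\|$. So $h=Kh$, and $h$ is constant by positivity. Hence $\mathrm{Id}-LK$ is injective on the mean-zero part of $V$. As this space is finite-dimensional, the map is also surjective. Thus $(\mathrm{Id}-LK)(g-v_0)=0$ for some $v_0\in V$, which gives $g\in V$. ∎

**Step 2: Conditional expectations of scores are polynomials.**

Let $D\in\mathcal D_i$ for a coordinate $x_i$. By hypothesis 2, $D\log k=D\log p-KD\log p$ is a mean-zero section of $T$. Choose $\xi_D$ with $\xi_D\log p\doteq D\log k$. Then
$$\xi_D\log p_X\doteq0,\qquad\xi_D\log k\doteq D\log k,\qquad \xi_D\log p_Y\doteq L(c_D-D\log p_X).$$
Here $c_D=LD\log p$ equals $0$ or $-1$, by integration by parts. Since $D\log p_X=KD\log p$ is a section of $U$, Lemma A.3 shows that $\xi_D$ preserves sections of both $U$ and $V$. For a section $v$ of $V$, differentiation under the integral gives
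$$DKv\doteq\xi_DKv-K\xi_Dv.\tag{2}$$

Consider finite sums of functions $\xi_{D_1}\cdots\xi_{D_r}Kv$, with $r\ge0$ and $v$ a section of $V$. They are sections of $U$. Each $D$ commutes with vector fields on the parameter space, so by (2) this class is closed under $D$, up to $\doteq$.

Fix $\theta\in E$ and $f\in KV_\theta$. It follows that the smallest space $W$ that contains $f$ and is invariant under all $\partial_i$ and $x_i\partial_i$ lies in $U_\theta$. In particular, $W$ is finite-dimensional.

Since $[\partial_i^r,x_i\partial_i]=r\partial_i^r$, every positive power of $\partial_i$ has trace zero on $W$. So each $\partial_i$ is nilpotent on $W$, and $W$ consists of polynomials. Invariance under the $x_i\partial_i$ shows that $W$ is spanned by monomials. Invariance under the $\partial_i$ shows that it contains their divisors.

Let $\mathcal A_\theta$ be the span of all divisors of monomials occurring in $KV_\theta$. It lies in $U_\theta$, so its dimension is bounded. The coefficients of $K(\partial\log p_Y/\partial\theta^a)$ are continuous on $E$. Hence $\mathcal A_\theta$ is constant near a point of $E$ where its dimension is largest. The same argument applies with $X$ and $Y$ exchanged. After shrinking, there are a fixed polynomial space $\mathcal A$ and an integer $m$ such that, on $E$,
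$$KV\subseteq\mathcal A\subseteq U,\qquad LU\subseteq\mathcal P_m\subseteq V.\tag{3}$$
Here $\mathcal P_m$ denotes the polynomials in $y$ of degree at most $m$.

We now use hypothesis 3. Put $u=\partial_i\log p_X$ and $b=Lu$. Then $\mathbb E[\partial_ik(y\mid X)]=-p_Y(y)\,b(y)$, so $b$ is a nonzero polynomial with mean zero. Since $\langle Kb,u\rangle=\|b\|^2>0$, we have $Kb\neq0$, and therefore $\langle LKb,b\rangle>0$. Thus
$$m\ge1,\qquad\text{and at each }\theta\in E\text{ some }b\in\mathcal P_m\text{ has }LKb\text{ nonconstant.}\tag{4}$$

**Step 3: All conditional cumulants have bounded degree.**

We claim that on $E$, for all $b_l\in\mathcal P_m$ and $a_l\in\mathcal A$, the joint conditional cumulants satisfy
$$\kappa(b_1,\dots,b_r\mid X)\in\mathcal A,\qquad\kappa(a_1,\dots,a_r\mid Y)\in\mathcal P_m.\tag{5}$$
The case $r=1$ is (3). For $b\in\mathcal P_m\subseteq V$, choose $\eta$ with $\eta\log p\doteq b-\mathbb Eb$. Then $\eta\log k\doteq b-Kb$, so $\eta Kh\doteq\operatorname{Cov}(h,b\mid X)$ for every fixed polynomial $h(y)$. Comparing coefficients in the formal cumulant generating function gives
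$$\eta\,\kappa(b_1,\dots,b_r\mid X)\doteq\kappa(b_1,\dots,b_r,b\mid X).$$
The space $\mathcal A$ does not depend on $\theta$, so differentiation preserves membership in it. This proves the first claim by induction. The second is symmetric.

**Step 4: The mechanism has additive Gaussian noise.**

**Lemma A.4.** *Let a real variable $Z$ have laws indexed by $y\in\mathbb R$, with all cumulants $\kappa_r(y)$ in $\mathcal P_m$ and $\kappa_2>0$. Then $\delta=\frac12\deg\kappa_2$ is an integer, and $\deg\kappa_r\le r\delta$ for all $r\ge2$.*

*Proof.* A positive polynomial has even degree. Suppose that $\delta^*=\sup_{r\ge2}(\deg\kappa_r)/r$ exceeds $\delta$. The supremum is attained, since the degrees are bounded. As $y\to\infty$, all cumulants of $(Z-\kappa_1)/y^{\delta^*}$ converge, and one has a nonzero limit. Its moments are bounded and its variance tends to zero. By Cauchy–Schwarz, all its moments tend to zero, which is a contradiction. ∎

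Fix $\theta\in E$. Draw $X$, and then draw $Y_0,Y_1,\dots$ independently from $k(\cdot\mid X)$. For variables $Z_t=b_t(Y_{l_t})$ with $b_t\in\mathcal P_m$ and $l_t\ge1$, the law of total cumulance (Brillinger, 1969) states that
$$\kappa(Z_1,\dots,Z_r\mid Y_0)=\sum_{\text{partitions }\pi}\kappa\big(\kappa(Z_B\mid X):B\in\pi\ \big|\ Y_0\big).$$
An inner cumulant vanishes if it involves two different copies, and otherwise lies in $\mathcal A$. By (5), the left side lies in $\mathcal P_m$.

Apply Lemma A.4 to $Y_1$ given $Y_0=y$, and put $\gamma=\max(\deg\kappa_1,\delta)$. If $\gamma=0$, all conditional moments are constant, contrary to (4). So $\gamma\ge1$. Write $Y_1=\kappa_1(y)+y^\delta H$. As $y\to\infty$, the moments of $H$ converge, and its variance has a positive limit. We claim that
$$\deg\operatorname{Var}(Y_1^m\mid Y_0=y)=2(m-1)\gamma+2\delta .$$
There are two cases.

1. If $\deg\kappa_1>\delta$, then $Y_1^m-\kappa_1^m=m\kappa_1^{m-1}y^\delta H$, up to terms of smaller order in $L^2$. This gives the claim.
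2. Otherwise, $\gamma=\delta\ge1$, and the cumulants of $Y_1/y^\delta$ converge. Those of order above $m$ tend to zero. A law with all moments and only finitely many nonzero cumulants is Gaussian (Marcinkiewicz, 1939). So the limiting moments are those of a nondegenerate Gaussian, whose $m$-th power has positive variance. This gives the claim.

This conditional variance lies in $\mathcal P_m$, so $2(m-1)\gamma+2\delta\le m$. Together with $1\le\gamma\le m$, this forces $\delta=0$ and $\gamma=1$. Hence $\operatorname{Var}(Y_1\mid Y_0)$ is constant, and $\mathbb E[Y_1\mid Y_0]$ is affine with slope $\rho\ne0$. Since $\rho=\operatorname{Var}(\mathbb E[Y\mid X])/\operatorname{Var}Y$, we have $0<\rho<1$.

Any nontrivial finite linear combination of $Y_1,Y_2,\dots$ now has bounded, positive conditional variance. By Lemma A.4, its conditional cumulants of order at least two are constant. Therefore all joint moments of the residuals $Y_l-\rho Y_0$, given $Y_0$, are constant. Every cumulant that mixes $Y_0$ with residuals then vanishes.

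We continue as in the moment proof of the Darmois–Skitovich theorem. Let $r\ge3$. By multilinearity, a joint cumulant of order $r$ of the $Y_l$, in which $Y_0$ appears $s\ge1$ times, equals $\rho^{r-s}\kappa_r(Y)$. Exchangeability gives
$$\rho\,\kappa_r(Y)=\kappa(Y_0,\dots,Y_0,Y_1)=\kappa(Y_1,\dots,Y_1,Y_0)=\rho^{r-1}\kappa_r(Y).$$
So $\kappa_r(Y)=0$. By exchangeability again, all joint cumulants of order at least three vanish, and the sequence is Gaussian.

The sequence thus has the law of $(\zeta+\sigma\varepsilon_l)_l$, with $\zeta,\varepsilon_0,\varepsilon_1,\dots$ independent Gaussians and $\sigma^2=(1-\rho)\operatorname{Var}Y$. Its empirical distribution converges almost surely to a normal law with variance $\sigma^2$ and a Gaussian mean. It also converges to $k(\cdot\mid X)$. By continuity,
$$k(\cdot\mid x)=\mathcal N(f(x),\sigma^2)\ \text{ for all }x,\qquad f=Ky\in\mathcal A,\qquad f(X)\text{ is Gaussian.}$$

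**Step 5: The mean is affine.**

Write $f\doteq\sum_\nu f_\nu(\theta)x^\nu$, and fix $\theta_0\in E$. Choose $w$ near $(1,\dots,1)$ so that, among the exponents present at $\theta_0$, the weight $w\cdot\nu$ has a unique maximizer $\nu^*$, and $|\nu^*|=\deg f$. Put $\xi=\sum_iw_i\xi_{x_i\partial_i}$. By (2) with $v=y$, we have $\xi f_\nu\doteq(w\cdot\nu)f_\nu$. Also, $\xi$ annihilates the moments of $X$ on $E$.

For $r\ge3$ and integers $t\ge0$, define
$$\Phi_t=\sum_{\nu_1,\dots,\nu_r}\big(w\cdot(\nu_1+\dots+\nu_r)\big)^t\,f_{\nu_1}\cdots f_{\nu_r}\,\kappa(X^{\nu_1},\dots,X^{\nu_r}).$$
Step 4 gives $\Phi_0=\kappa_r(f(X))\doteq0$, and $\xi\Phi_t\doteq\Phi_{t+1}$. So every $\Phi_t$ vanishes at $\theta_0$. By the Vandermonde determinant, the terms of each total weight sum to zero. The largest weight occurs only once, so $\kappa_r(X^{\nu^*})=0$. Hence $X^{\nu^*}$ is Gaussian.

Suppose that $|\nu^*|\ge2$. On the unit cube, $|x^{\nu^*}|$ is at most some $x_i^2$ or $|x_ix_l|$, and $p_X$ is bounded below. Then $\mathbb P(|X^{\nu^*}|\le\epsilon)/\epsilon\to\infty$ as $\epsilon\to0$. This is impossible for a nonconstant Gaussian variable. So $f$ is affine, and it is nonconstant by hypothesis 3. The conclusion holds at $\theta_0$, which proves Theorem 3.2. ∎

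### A.4 Overlapping families share their cuts

**Lemma A.5.** *Let $p_\theta$ be a tame family, analytic in $\theta$ on a connected open set. Let $p'_{\theta'}$ be a smooth family of positive densities. Suppose that their laws, under priors with densities, are not mutually singular. Then, for $\theta$ in a set of positive measure:*

1. *there is a $\theta'$ with $p_\theta=p'_{\theta'}$ and $T_\theta=T'_{\theta'}$;*
2. *every set $Q$ that has a smooth marginal $p'_Q$, and is a cut of $p'$ at all parameters, is a cut of $p$ at $\theta$.*

*Proof.* Let $r$ be the largest rank of $\theta\mapsto(\log p_\theta(x))_x$. By analyticity, the rank is $r$ outside a closed null set. Near a point of rank $r$, choose $x^1,\dots,x^r$ so that $a=(\log p_\theta(x^l))_{l\le r}$ extends to coordinates $(a,b)$ on a box. Since the rank cannot exceed $r$, we have $\partial_b\log p_\theta=0$. So $p_\theta=\psi_a$ depends only on $a$, which ranges over a box $B$.

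Countably many such boxes cover almost all parameters. For one of them, the image $\mu$ of Lebesgue measure under $a\mapsto\psi_a$ is not singular to the law of $p'$. Define
$$a'(\theta')=(\log p'_{\theta'}(x^l))_{l\le r},\qquad Z=\{\theta':a'(\theta')\in B,\ p'_{\theta'}=\psi_{a'(\theta')}\}.$$
Let $Z^*\subseteq Z$ consist of the density points at which $da'$ has rank $r$.

We claim that $a'(Z^*)$ is not null. Otherwise, by Sard's theorem, some Borel null set $B_0$ contains both $a'(Z^*)$ and the critical values of $a'$. The set $\{\psi_a:a\in B\setminus B_0\}$ carries $\mu$. Its preimage under $p'$ consists of points of $Z$ that are not density points, so this preimage is null. This contradicts the choice of $B$.

Take $\theta'\in Z^*$ and $\theta=(a'(\theta'),b)$. At the density point $\theta'$, we may differentiate the identities
$$\log p'_{\theta'}=\log\psi_{a'(\theta')},\qquad\log p'_{\theta',Q}=\log\psi_{a'(\theta'),Q},$$
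which hold on $Z$. Since $da'$ is onto, the first gives $T'_{\theta'}=T_\theta$. The second shows that the scores of $p_Q$ are scores of $p'_Q$. They therefore lie in $T'_{\theta'}=T_\theta$. ∎

### A.5 From two blocks to graphs

**Lemma A.6.** *Let $i\to j$ be an active edge of a regular simulator. Let $A,I$ be disjoint, with $i\in I$ and $\mathrm{pa}(j)\subseteq A\cup I\subseteq\mathrm{an}(j)$. Put $R=A\cup I\cup\{j\}$. Suppose that, for $\theta$ in a set of positive measure:*

- *$A\cup I$ and $A\cup\{j\}$ are cuts;*
- *$D\log p_R\in\mathbb E_RT_\theta$ for all $v\in I\cup\{j\}$ and $D\in\mathcal D_v$.*

*Then $i\to j$ is linear Gaussian. If also $I=\{i\}$ and $p(x_i\mid x_A)=k_i$, then it is a Gaussian pair.*

*Proof.* Fix $s$ and consider the tame family $p_\theta(x_I,x_j\mid X_A=s)$. Its mechanism for $x_j$ is $k_j$. Its score space is $\{\tau(s,\cdot):\tau\in\mathbb E_RT_\theta\}$, and its two conditional expectations are $\mathbb E_{A\cup I}$ and $\mathbb E_{A\cup\{j\}}$, evaluated at $s$. Thus hypotheses 1 and 2 of Theorem 3.2 hold on the given set of parameters.

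The function $\int p_\theta(x_I\mid s)\,\partial_ik_j(y\mid x_I,s)\,dx_I$ is continuous by Lemma A.1. Its average over $s$ is the function that defines an active edge. So for almost every $\theta$, hypothesis 3 holds on a nonempty open set of $s$.

By Fubini's theorem, the conclusion of Theorem 3.2 holds for a set of pairs $(\theta,s)$ of positive measure. For these pairs, the third derivatives of $\log k_j$ in $(x_i,x_j)$ vanish at all $(x_I,x_j)$. These derivatives are analytic, so they vanish identically. In the last case of the lemma, Theorem 3.2 also makes $k_i(\cdot\mid s)$ normal, and the same argument applies to $\partial_i^3\log k_i$. ∎

**Proposition A.7.** *Let a regular simulator have all edges active and no Gaussian pair, and let $\prec$ be a total order. Suppose that, for $\theta$ in a set of positive measure, every initial segment of $\prec$ is a cut, and*
$$D\log k_v\in T_\theta,\qquad D\log p_{\{u\preceq v\}}\in T_\theta\qquad\text{for all }v\text{ and }D\in\mathcal D_v.\tag{6}$$
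*Then $\prec$ is a topological order of $G$. If the simulator is unit-free, (6) follows from the other hypotheses.*

*Proof.* The functions in (6) are the conditional expectations of $D\log p$ given the cuts $\mathrm{an}(v)\cup\{v\}$ and $\{u\preceq v\}$. This proves the last statement.

Suppose that some node precedes one of its parents. Choose such a node $j$ with no such node among its strict ancestors, and let $i$ be its last parent. Put $Q=\{u\prec i\}$, $A=\mathrm{an}(j)\cap Q$ and $I=\{i\}$. Then $\mathrm{pa}(j)\subseteq A\cup I$. By Lemma A.2, both
$$A\cup\{i\}=\mathrm{an}(j)\cap(Q\cup\{i\})\quad\text{and}\quad A\cup\{j\}=(\mathrm{an}(j)\cup\{j\})\cap Q$$
are cuts.

For $D\in\mathcal D_j$, we have $D\log p_R=D\log k_j$. For $D\in\mathcal D_i$, we have $D\log p_R=\mathbb E_RD\log p_{Q\cup\{i\}}$. Both lie in $\mathbb E_RT_\theta$ by (6).

By the choice of $j$, the order is topological on $\mathrm{an}(j)$. So $A$ contains all parents of $i$ and none of its descendants, and $p(x_i\mid x_A)=k_i$. Lemma A.6 now makes $i\to j$ a Gaussian pair, which is a contradiction. ∎

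*Proof of Theorem 4.1.* Let $\prec$ be a topological order of the DAG $G'$ of $\mathcal S'$, and suppose that the simulators overlap. By Lemma A.5, the initial segments of $\prec$ are cuts of $p_\theta$ on a set of positive measure. Condition (6) is automatic in case (a). In case (b), it follows from $T_\theta=T'_{\theta'}$ and $D\log p_{\{u\preceq v\}}=D\log k'_v$. Thus $\prec$ is a topological order of both graphs.

Under either simulator, the parents of $v$ are almost surely the predecessors on which $p(x_v\mid x_{\prec v})$ depends. Since $G\ne G'$, the two laws are carried by disjoint sets. This contradiction proves (a) and (b).

For (c), extend both families by a change of units $g$, where $g(x)_v=a_vx_v+b_v$ and $a_v>0$. Draw $g$ independently, with a positive density, and let $\hat p_{\theta,g}$ be the density of $g(X)$. The extended families are tame and analytic. Since the originals are unit-free, their score spaces are $\{\tau\circ g^{-1}:\tau\in T_\theta\}$. In particular, extension does not change the cuts.

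Composing $g$ with a fixed change of units preserves null sets. So each extended law is equivalent to the law obtained by first standardizing and then applying $g$. If the standardized laws are not singular, the extended laws are therefore not singular either. Lemma A.5 and Proposition A.7 again make $\prec$ a common topological order. The description of the parents above is unaffected by standardization, so we reach the same contradiction. ∎

*Proof of Theorem 4.3.* Let $Q$ consist of $j$ and its ancestors in the overlapping simulator, and suppose that $i\notin Q$. By Lemma A.5, $Q$ is a cut on a set of positive measure. Put $A=\mathrm{an}(j)\cap Q$ and $I=\mathrm{an}(j)\setminus Q$.

Then $A\cup I$ is ancestral, and $A\cup\{j\}$ is a cut by Lemma A.2. For $v\in R$ and $D\in\mathcal D_v$, we have $D\log p_R=\mathbb E_RD\log p\in\mathbb E_RT_\theta$. Lemma A.6 makes $i\to j$ linear Gaussian, which is a contradiction. ∎

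### A.6 Consequences

*Proof of Corollary 4.2.* Overlap forces a Gaussian pair by Theorem 4.1(a). Conversely, suppose that the family is Gaussian, and write $r=y-\alpha x-\beta$ for the residual. For almost every $\theta$, we have $\alpha\ne0$.

Since the family is unit-free and $X$ is a cut, $T_\theta$ contains $1,x,x^2$ and $r,yr,xr$. These span all quadratics. So the map from $\theta$ to the mean and covariance is almost everywhere a submersion, and these have a joint density. The simulator therefore overlaps the reverse linear Gaussian simulator with a positive prior density. ∎

*Proof of Corollary 4.5.* (a) By Theorem 4.1(a) and countability, the law of $\mathcal S$ is singular to the mixture of all components with other DAGs. Hence the posterior probability of its DAG, given the density $p$, is one almost surely under $\mathcal S$. An infinite sample determines $p$, so martingale convergence proves the claim.

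(b) We first show that marginals of size $d+1$ distinguish the densities involved. This is a standard entropy argument; see Liu & Chen (2026) for the discrete case. Tame marginal densities are bounded, by the Sobolev inequality, and have finite variances. So their logarithms are integrable.

Suppose that $p$ and $p'$ share all marginals of size at most $d+1$. Both $\log p$ and $\log p'$ are sums of log-marginals of that size, with signs. Each therefore has the same expectation under $p$ and $p'$. This gives $\mathrm{KL}(p\|p')+\mathrm{KL}(p'\|p)=0$, so $p=p'$.

By Theorem 4.1(c) and inner regularity, there are disjoint compact sets $C_G$ of standardized simulated densities such that, with probability at least $1-\epsilon/2$, the density lies in the set of its own DAG. Two densities in different sets differ in the expectation of some $\cos(\omega\cdot x)$ or $\sin(\omega\cdot x)$, where $\omega$ has at most $d+1$ nonzero entries.

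These expectations are continuous in the density, by Scheffé's lemma. By compactness, finitely many of them map the $C_G$ to disjoint compact subsets of a Euclidean space. Output the DAG whose subset is nearest to the empirical averages. The statistics are Lipschitz, so these averages converge to their expectations even when the standardization is empirical. ∎

*Proof of Corollary 4.6.* The conditional score spaces are $(\mathbb E_{\{u\preceq j\}}-\mathbb E_{\{u\prec j\}})T_\theta$. They are mutually orthogonal, and their sum contains the mean-zero part of $T_\theta$. So $d_\prec(\theta)\ge\dim T_\theta-1$, with equality exactly when every initial segment is a cut. Topological orders attain equality. By Proposition A.7, any other order does so only on a null set. ∎

## B Examples

### B.1 Admissible simulators

*Proof of Proposition 4.4.* All these mechanisms are analytic. Their conditional absolute moments, and all derivatives of their log-densities, are bounded by polynomials in $x$, locally uniformly in $\theta$. Induction along $G$ shows that the family is tame. A change of units of $X_v$ is absorbed by the output parameters of $v$ and the input parameters of its children. So the simulator is unit-free.

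Fix an edge $i\to j$. Let $f$ be the conditional mean of $X_j$, and put $H(t)=\mathbb Ef(X_{\mathrm{pa}(j)}+te_i)$. The edge is active if $H'(0)\ne0$ for almost every $\theta$.

For a polynomial mechanism, $H'(0)$ is affine in the coefficient of $x_i$, with slope one. So the edge is active. The conditions on the degree and noise exclude a linear Gaussian edge.

For a network, $t\mapsto f(x+te_i)$ is bounded and holomorphic on a strip around the real axis, uniformly in real $x$. So $H$ is analytic. As $t\to\pm\infty$, the first hidden layer tends to plus or minus the sign vector of the weights from input $i$. The resulting limits of $f$ differ for almost every $\theta$, so $H'$ has only isolated zeros.

Shifting the input by $t$ is a volume-preserving shear of the biases in $\theta_j$, and it does not affect the parents. By Fubini's theorem, $H'(0)\ne0$ almost everywhere. Finally, $f$ is bounded and nonconstant in $x_i$, so the edge is not linear Gaussian. ∎

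### B.2 Removing assumptions

We prove the three cases of Proposition 4.7.

**Fixed units.** Take the linear Gaussian simulators in both directions, with positive prior densities, and apply $\sinh$ to each variable. The results are regular and have equivalent laws. Their edges are not linear Gaussian. They are active, since $\mathbb E[\operatorname{arsinh}Y\mid x]=\alpha\operatorname{arsinh}x+\beta$ has a derivative of constant sign.

**Inactive edges.** Let $\psi$ be a real Schwartz function with $\int\psi^2=1$ and Fourier transform supported in $[-\frac12,\frac12]$. Let $h$ be the convolution of $\psi^2$ with the logistic density. Then $h$ is a positive density with all moments, and $|h^{(r)}|\le C_rh$. Its Fourier transform is supported in $[-1,1]$, so $h$ is analytic.

Write $h_{\mu,\sigma}$ for its location-scale family. For $\sigma,\tau,\omega,\omega'>1$, set
$$p(x,y)=h_{\mu,\sigma}(x)\,h_{\mu',\tau}(y)\,\big[1+\tfrac12\cos(\omega x+a)\cos(\omega'y+b)\big].$$
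Each cosine integrates to zero against the corresponding density, so the first two factors are the marginals. Either one can serve as the root, with all remaining parameters assigned to the child. This gives two regular, unit-free simulators with the same law. Each mechanism is periodic and nonconstant in its input, so it is not linear Gaussian.

**Infinite dimension.** Let $Z$ be a centered stationary Gaussian process with spectral density $e^{-2|\omega|}$. Its paths are analytic, and $\int_0^xZ=o(|x|)$ almost surely. Define
$$a(x)=-\frac{(x-\mu)^2}{2\sigma^2}+c\int_0^xZ(\lambda t)\,dt,\qquad W(x,y)=\tanh(\alpha x+\beta)\tanh(\alpha'y+\beta').$$
Draw the scalar parameters independently, with positive densities on $\sigma,c>0$, $\lambda>1$, $0<\alpha,\alpha'<\frac12$ and $\mu,\beta,\beta'\in\mathbb R$. Let $b(y)$ be an independent copy of $a$. The forward generator is
$$p(x)\propto e^{a(x)},\qquad k(y\mid x)=e^{b(y)+W(x,y)-h(x)},\qquad h(x)=\log\int e^{b(y)+W(x,y)}dy.$$
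The backward generator is defined symmetrically.

A small change of units only alters the scalar parameters and shifts the stationary processes. The edge is not linear Gaussian, because $W$ is not bilinear. It is active, because $\mathbb E[\tanh(\alpha'Y+\beta')\mid x]$ has a positive derivative.

On the strip $|\operatorname{Im}x|\le\frac32$, we have $|W|\le1$, so $\operatorname{Re}e^W\ge e^{-1}\cos1$. Hence $h'$ is holomorphic and decays exponentially on this strip. Its Fourier transform is therefore $O(e^{-3|\omega|/2})$.

By the Cameron–Martin theorem, adding a function $g$ to the process $cZ(\lambda\,\cdot)$ gives an equivalent law whenever $\int|\hat g(\omega)|^2e^{2|\omega|/\lambda}d\omega<\infty$. This condition holds for $g=-h'$. So, given $b$ and all scalar parameters, $a-h$ and $a$ have equivalent laws modulo constants.

The forward density is proportional to $e^{a-h+b+W}$. Its law is thus equivalent to that of the density proportional to $e^{a+b+W}$. By symmetry, so is the law of the backward density. ∎
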